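\documentclass{llncs}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round,authoryear]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\Q}{\mathbb Q}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bs}{\beta^\star}
\newcommand{\hb}{\widehat\beta}
\newcommand{\hP}{\widehat\Psi}

\begin{document}
\title{The Price of Non-Aligned Environments in Causal Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A predictor that withstands distributional shifts can be learned by contrasting two training environments. The original guarantees of causal regularization require one of them to be a reference, less perturbed than the other in every direction. Berarducci, Lembo, Vinciotti and Wit removed this requirement at the population level by convexifying the risk difference. We determine what its removal costs in data and in computation.

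The cost is governed by the number $q$ of directions in which the ordering of the two environments is reversed. With $p$ covariates, an $s$-sparse causal parameter, shifts of strength $\kappa$ and $n$ observations per environment, the minimax squared error is of order
\[
1\wedge\left\{\frac{s\log(1+p/s)}{n\kappa^2}+\frac{p\,s\log(1+q/s)}{n^2\kappa^4}\right\}.
\]
A single reversed direction therefore raises the required sample size from $\log p$ to $\sqrt p$. It also opens a computational gap. Up to subpolynomial factors, polynomial-time estimators succeed with $\min\{\sqrt{sp},\,s^2+\sqrt{qp}\}$ observations, and this is optimal under the recovery conjecture for sparse PCA.

We also find how far a learned predictor can extrapolate, and show that comparing the worst-case guarantees of two given predictors takes $p^{1-o(1)}$ observations. Without a reference environment, it can be much harder to assess robustness than to estimate the causal parameter.
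\end{abstract}

\section{Introduction}

A prediction rule is rarely used under the conditions in which it was fitted. When training data come from two environments, their contrast shows which associations are unstable, and a predictor that discounts them can remain accurate under much larger shifts. The simplest design compares an unperturbed system with a perturbed one. Often no such design is available. Two hospitals or two gene perturbations are each more variable in some directions and less variable in others. Such environments are called non-aligned. The question of this paper is whether they are as informative as an aligned pair.

The link between stability and causality goes back to invariant causal prediction \citep{peters}. Causal regularization \citep{kania} and DRIG \citep{shen} turn it into worst-case risk guarantees, but both rely on a reference environment. \citet{wang} replace the reference by dominance conditions on weighted averages of the shifts. The causal Dantzig \citep{dantzig} needs no ordering of the environments, but its high-dimensional error bound depends on a cone invertibility factor, which can be tiny for a well-conditioned non-aligned pair. \citet{source} treat two arbitrary environments. They replace the eigenvalues of the difference of the Gram matrices by their absolute values, and obtain an exact worst-risk decomposition, a causal limit, and a plug-in estimator that is consistent in fixed dimension. None of these statements depends on the signs of the eigenvalues.

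In this paper, we show that in high dimensions these signs decide what can be learned. Let $q$ be the number of eigenvalues of the minority sign. Our main result, Theorem~\ref{thm:main}, gives the minimax rate for a sparse causal parameter for every $q$, up to constants. Table~\ref{tab} lists the resulting sample sizes, together with those for polynomial-time estimation and for comparing two predictors. The computational lower bound is a reduction from sparse PCA, and depends on the conjectured hardness of that problem. All other results are unconditional.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\caption{Sample size at which uniform consistency becomes possible, for shifts of fixed strength. The last column of the second row assumes Conjecture~\ref{conj} and $s=\lfloor p^\alpha\rfloor$ with $0<\alpha<1$.}
\label{tab}
\begin{tabular}{l@{\quad}c@{\quad}c}
\toprule
Task & Aligned, $q=0$ & Non-aligned, $q\ge1$\\
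\midrule
Causal parameter & $s\log(ep/s)$ & $s\log(ep/s)+\sqrt{ps\log(1+q/s)}$\\
Causal parameter, polynomial time & $s\log(ep/s)$ & $p^{o(1)}\min\{\sqrt{sp},\,s^2+\sqrt{qp}\}$\\
Comparing two guarantees & free of $p$ & $p^{1-o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients have precedents. The causal Dantzig is a moment estimator \citep{long}, and a square-root threshold in the number of moments is familiar for many weak instruments \citep{chao,mikusheva}. Our sample splitting is taken from that literature \citep{angrist}; \citet{schur} study sparse effects with many experiments. \citet{gu} prove worst-case hardness for the search over invariant subsets, which is a different problem, and \citet{buhai} and \citet{kelner} derive hardness of sparse regression from sparse PCA. The threshold $p^{1-o(1)}$ parallels the results of \citet{kong} on unexplained variance. To our knowledge, the dependence on $q$, the estimators that exploit it, and the reduction are new.

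Section~\ref{sec:robust} introduces the setting and studies robust prediction and cross-validation. Section~\ref{sec:causal} determines the statistical and computational cost of the causal limit. The proofs are in the appendices.

\section{Robust prediction without a reference environment}
\label{sec:robust}

\subsection{Observed environments}

We follow the notation of \citet{source}. In environment $e\in\{e_1,e_2\}$ we observe $n$ independent copies of $V^e=(X^e,Y^e)\in\R^p\times\R$, and the two samples are independent. Let
\[
M_e=\E[V^eV^{et}]=\begin{bmatrix}G_e&Z_e\\Z_e^t&S_e\end{bmatrix},
\qquad
R_e(\beta)=\E[(Y^e-\beta^tX^e)^2]=\bar\beta^tM_e\bar\beta,
\qquad \bar\beta=(\beta,-1).
\]
The subscripts $+$ and $\Delta$ denote the sum and the difference over the two environments. A stationary point of $R_\Delta$ is a solution $\bs$ of $G_\Delta\bs=Z_\Delta$. With $G_\Delta^+=(G_\Delta^2)^{1/2}$, the convexified risk difference is
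\[
R_\Delta^+(\beta)=(\beta-\bs)^tG_\Delta^+(\beta-\bs)=:\bar\beta^tM_\Delta^+\bar\beta .
\]
Let $\mathcal C_\gamma$ be the set of distributions with $M_e\preceq\frac12M_++\frac\gamma2M_\Delta^+$. \citet[Proposition~3]{source} show that
\begin{equation}
\mathcal R_\gamma(\beta):=\sup_{P_e\in\mathcal C_\gamma}R_e(\beta)=\tfrac12R_+(\beta)+\tfrac\gamma2R_\Delta^+(\beta).
\label{eq:worst}
\end{equation}

\begin{definition}[Misalignment index]
The \emph{misalignment index} of two environments is the smaller of the number of positive and the number of negative eigenvalues of $G_\Delta$. The environments are \emph{aligned} if it is zero.
\end{definition}

Fix constants $K\ge10$ and $L\ge40$. The symbols $c$, $C$ and $\asymp$ involve constants that depend only on $K$ and $L$. Throughout, $1\le s\le p/2$ and $0\le q\le p/2$ are integers, $0<\kappa\le1/30$, and $\|\cdot\|$ is the Euclidean or operator norm. We write
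\[
\Theta=\{\beta\in\R^p:\|\beta\|_0\le s,\ \|\beta\|\le1\},\qquad h(x)=s\log(1+x/s).
\]

\begin{definition}[Classes of environments]
The class $\mathcal P(s)$ consists of the pairs of distributions that have a stationary point $\bs\in\Theta$ and satisfy $\E\exp\{(w^tV^e)^2/K^2\}\le2$ for both $e$ and all unit vectors $w$. The subclass $\mathcal P_0(s)$ contains the aligned pairs. The subclass $\mathcal P(s,q,\kappa)$ contains the pairs of index at most $q$ with
\[
\kappa I\preceq G_\Delta^+\preceq L\kappa I .
\]
\end{definition}

No structural model is assumed, and neither $G_e$ nor $G_\Delta$ needs to be sparse. For a class $\mathcal P$ and a loss $\ell$, the \emph{minimax error} $\mathfrak M(\mathcal P,\ell)$ is the infimum of all $r$ such that some estimator satisfies $\ell(\hb)\le r$ with probability at least $3/4$ for every pair in $\mathcal P$. The estimator need not be sparse.

\subsection{Finite-sample robust prediction}

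By \eqref{eq:worst}, the size of $R_\Delta^+(\hb)$ determines how far a learned predictor can extrapolate. We split each sample into three folds $k=0,1,2$, and let $\hP_k=[\G_k,\mathbb Z_k]$ be the empirical version of $\Psi=[G_\Delta,Z_\Delta]$ on fold $k$. The cross-fitted criterion
\[
\Q(\beta)=(\hP_1\bar\beta)^t(\hP_2\bar\beta)
\]
is unbiased for $\|G_\Delta(\beta-\bs)\|^2$. Its minimizer over $\Theta$ attains the second rate below. No rank or eigenvalue condition is needed.

\begin{theorem}[Range of extrapolation]
\label{thm:range}
\[
\mathfrak M\big(\mathcal P_0(s),R_\Delta^+\big)\asymp1\wedge\sqrt{\frac{h(p)}n},
\qquad
\mathfrak M\big(\mathcal P(s),R_\Delta^+\big)\asymp1\wedge\frac{\{p\,h(p)\}^{1/4}}{\sqrt n}.
\]
\end{theorem}

The proof is given in Appendix~\ref{app:range}. Since $R_+$ is bounded on $\Theta$, the worst-case risk $\mathcal R_\gamma(\hb)$ can be kept bounded exactly when $\gamma$ is at most of the order of the inverse rate. Without alignment, this range shrinks by a factor of up to $\{p/h(p)\}^{1/4}$. The factor is constant when $s\asymp p$, which is why a fixed-dimensional analysis does not see it.

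\subsection{Cross-validation}

\citet{source} select among predictors by evaluating $R_\Delta^+$ on held-out data. For aligned environments, $R_\Delta^+$ equals $\pm R_\Delta$ up to an additive constant, so two predictors can be compared to accuracy $n^{-1/2}$ in any dimension. One reversed direction is enough to destroy this.

\begin{theorem}[Evaluating the guarantee]
\label{thm:cv}
Fix $\kappa$ and an integer $k\ge2$, and let $p\to\infty$.
\begin{enumerate}
\item[(a)] If $n/p^{1-1/k}\to\infty$, then for any given $\beta$ with $\|\beta\|\le1$ there is an estimator of $R_\Delta^+(\beta)$ with error at most $C\kappa e^{-ck}+o_P(1)$, uniformly over $\mathcal P(s,q,\kappa)$.
\item[(b)] Let $\beta_\pm=(1,\pm1,0,\dots,0)/\sqrt2$. There is a prior on Gaussian pairs in $\mathcal P(1,1,\kappa)$, all with $\bs=0$ and
\[
|\mathcal R_\gamma(\beta_+)-\mathcal R_\gamma(\beta_-)|\ge\tfrac14\gamma\kappa\,12^{-k}\qquad\text{for all }\gamma>0,
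\]
such that, if $n/p^{1-1/(k+1)}\to0$, no rule selects the better predictor with probability above $1/2+o(1)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:cv}. Thus every fixed difference between two guarantees can be detected if and only if $n\ge p^{1-o(1)}$. Part (b) covers every validation procedure, and holds although the causal parameter is known.

\subsection{Illustrative example}
\label{sec:example}

Let $X=(T,W)\in\R\times\R^{p-1}$, let $v$ have entries $\pm(p-1)^{-1/2}$, and consider
\[
W=\varepsilon_W+A_W,\qquad T=v^tW+H+\varepsilon_T+A_T,\qquad Y=bT+H+\varepsilon_Y .
\]
The noise variables and the confounder $H$ are independent and standard normal, and $|b|\le1$. Two independent shifts are available, $A_W\sim\mathcal N(0,aI)$ and $A_T\sim\mathcal N(0,a)$. Applying both in $e_1$, or applying $A_W$ in $e_1$ and $A_T$ in $e_2$, gives respectively
\[
G_\Delta=a\begin{bmatrix}2&v^t\\v&I\end{bmatrix}
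\qquad\text{and}\qquad
G_\Delta=a\begin{bmatrix}0&v^t\\v&I\end{bmatrix}.
\]
Both matrices are well conditioned. In the first design, $b$ is the ratio of the $T$-entries of $Z_\Delta$ and $G_\Delta$. The second design has index one, and this ratio becomes $0/0$. The information about $b$ is now spread over $p-1$ moments, each of size $p^{-1/2}$. For aligned environments this cannot happen, since $x^tG_\Delta x=0$ then forces $G_\Delta x=0$.

\section{The cost of the causal limit}
\label{sec:causal}

\subsection{Minimax rate}

In a linear structural equation model with hidden confounding and additive shifts on the covariates, the causal parameter satisfies inner-product invariance \citep{dantzig}. If $G_\Delta$ is nonsingular, it therefore equals $\bs$, the limit of the regularization path \citep[Theorem~1]{source}. When the shifts are centered and independent across covariates, $G_\Delta$ is congruent to the diagonal matrix of differences in shift variances. The index then counts the covariates that are shifted more strongly in one environment, choosing the environment that makes this count smaller.

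\begin{theorem}[Price of misalignment]
\label{thm:main}
\[
\mathfrak M\big(\mathcal P(s,q,\kappa),\|\cdot-\bs\|^2\big)\asymp
1\wedge\left\{\frac{h(p)}{n\kappa^2}+\frac{p\,h(q)}{n^2\kappa^4}\right\}.
\]
\end{theorem}

The upper bound is proved in Appendix~\ref{app:upper} and the lower bound in Appendix~\ref{app:lower}. Every lower bound in this paper uses Gaussian structural equation models, with hidden confounding allowed and $\bs$ as causal parameter; see Appendix~\ref{app:sem}.

For $q\le s$ we have $h(q)\asymp q$, so each reversed direction adds $p/(n^2\kappa^4)$ to the error. For $q>s$ the price grows only logarithmically. The negative eigenspace of $G_\Delta$ is unknown and may be dense, and the optimal procedure never estimates it. It first discards the sparse vectors that visibly violate the moment equations. The quadratic form $G_\Delta$ nearly vanishes on the difference of two survivors, so that difference has a large component in the negative eigenspace. Hence there are few well-separated survivors, and $\Q$ only has to choose among those.

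\subsection{Polynomial-time estimation}

The procedure above enumerates sparse vectors. The estimators of the next result use convex programs and the minimization of a quadratic function over a ball. We count arithmetic operations and Gaussian draws; solving the programs to inverse-polynomial accuracy changes only constants.

\begin{theorem}[Efficient estimators]
\label{thm:poly}
Each of the following bounds on $\|\hb-\bs\|^2$ is attained by a polynomial-time estimator, with probability at least $3/4$ for every pair in $\mathcal P(s,q,\kappa)$:
\begin{align*}
\text{\rm(a)}\quad&C\,\frac{h(p)}{n\kappa^2}&&\text{if }q=0,\\
\text{\rm(b)}\quad&C\left\{\frac{h(p)}{n\kappa^2}+\frac{p\,h(p)}{n^2\kappa^4}\right\}&&\text{for every }q,\\
\text{\rm(c)}\quad&C\left\{\sqrt{\frac{s^2\log p}{n\kappa^2}}+\frac{\sqrt{qp}}{n\kappa^2}\right\}&&\text{if }1\le q\le s.
\end{align*}
\end{theorem}

Appendix~\ref{app:poly} contains the constructions and the proof. For small $q\ge1$, these bounds can fall short of Theorem~\ref{thm:main}. The reason is that one reversed direction suffices to encode sparse PCA. Let $\mathcal V(d,s)$ be the set of vectors in $\R^d$ with $s$ entries equal to $s^{-1/2}$ and all others zero.

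\begin{theorem}[Reduction from sparse PCA]
\label{thm:red}
Let $p\ge C$, $s\le d<p/2$ and $n\le sp/(100d)$. There is a randomized polynomial-time map with the following property. For every $u\in\mathcal V(d,s)$, it sends $n$ independent draws from $\mathcal N(0,I_d+4\kappa uu^t)$ to two samples of size $n$. Their joint law is within total variation distance $1/8$ of a mixture of sampling laws of Gaussian pairs in $\mathcal P(s,1,\kappa)$, all with $\bs=(u,0)$.
\end{theorem}

The proof is given in Appendix~\ref{app:red}. Recovering a sparse spike below the spectral threshold is believed to be hard in the following range.

\begin{conjecture}[Sparse PCA recovery]
\label{conj}
Fix $\theta,\varepsilon>0$, and let $d\to\infty$ along a sequence with $\sqrt d\le s\le d^{1-\varepsilon}$ and $n\le d^{1-\varepsilon}$. No randomized polynomial-time algorithm, given $n$ draws from $\mathcal N(0,I_d+\theta uu^t)$, returns a vector within distance $1/2$ of $u$ with probability at least $1/2$ for all $u\in\mathcal V(d,s)$.
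\end{conjecture}

At $s=\sqrt d$ this is the gap between $s$ and $s^2$ samples studied by \citet{berthet}. \citet{schramm} prove the analogous statement for a planted submatrix within the class of low-degree polynomials, and \citet{ding} give low-degree evidence for signed spikes in the covariance model.

\begin{corollary}[Computational threshold]
Fix $\kappa$, $0<\alpha<1$ and $\varepsilon>0$. Let $s=\lfloor p^\alpha\rfloor$, $q\ge1$ and
\[
n_{\rm comp}=\min\{\sqrt{sp},\ s^2+\sqrt{qp}\}.
\]
If $n\ge p^\varepsilon n_{\rm comp}$, some polynomial-time estimator is uniformly consistent over $\mathcal P(s,q,\kappa)$. Under Conjecture~\ref{conj}, none is if $n\le p^{-\varepsilon}n_{\rm comp}$.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:poly}. For the second, let $d=\lfloor\min\{s^2,\sqrt{sp}\}\rfloor$, so that $n_{\rm comp}\asymp\max\{d,\sqrt{p(q\wedge s)}\}$. Along a subsequence where the second term is the larger, Theorem~\ref{thm:main} excludes consistency. Otherwise $n\le Cp^{-\varepsilon}d$ and $d^2\le sp$. Theorem~\ref{thm:red} then turns a consistent estimator into an algorithm that contradicts the conjecture.\qed
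\end{proof}

For $q=1$ and $s=p^{1/3}$, the statistical threshold is $p^{1/2}$ and the computational one is $p^{2/3}$. Whenever $s\ge p^{1/3}$, one reversed direction costs an efficient estimator as much as $p/2$ of them.

\subsection{Comparison with the regularized causal Dantzig}

The regularized causal Dantzig minimizes $\|\beta\|_1$ subject to the empirical moment differences being at most $\lambda$ in every coordinate. The usual choice is $\lambda=C\sqrt{\log p/n}$, with $C$ large enough to dominate the noise. In the second design of Section~\ref{sec:example}, $\|Z_\Delta\|_\infty=O(p^{-1/2})$. For $n\le p$, the zero vector is then feasible with high probability, and it is returned whatever the value of $b$. The estimator of Theorem~\ref{thm:poly}(b) is consistent in the same example as soon as $n/\sqrt{p\log p}\to\infty$.

\section{Conclusion}

Convexification gives aligned and non-aligned environments the same population theory. Their sample sizes can nevertheless differ exponentially, and the misalignment index measures the difference. This also bears on the question of \citet{source} about which shifts are most informative. In the worst case over the unknown system, it is far better to place all shifts in one environment than to divide them between two.

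Our upper bounds assume sub-Gaussian tails and are tuned with $s$, $q$ and $\kappa$. Adaptation to these quantities, heavier tails and the dependence on the condition number $L$ remain open. With more than two environments, the index should be replaced by an invariant of the whole space of Gram differences.

\begin{thebibliography}{99}
\bibitem[Abbe and Boix-Adser\`a(2020)]{abbe} Abbe, E. and E. Boix-Adser\`a (2020). An information-percolation bound for spin synchronization on general graphs. \emph{Ann. Appl. Probab.} 30. arXiv:1806.03227.
\bibitem[Angrist and Krueger(1995)]{angrist} Angrist, J.~D. and A.~B. Krueger (1995). Split-sample instrumental variables estimates of the return to schooling. \emph{J. Bus. Econom. Statist.} 13.
\bibitem[Berarducci et~al.(2026)]{source} Berarducci, A., M. Lembo, V. Vinciotti, and E.~C. Wit (2026). Causal regularization for robust prediction. arXiv:2611.18814.
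\bibitem[Berthet and Rigollet(2013)]{berthet} Berthet, Q. and P. Rigollet (2013). Complexity theoretic lower bounds for sparse principal component detection. \emph{COLT}.
\bibitem[Brennan et~al.(2018)]{brennan} Brennan, M., G. Bresler, and W. Huleihel (2018). Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}.
\bibitem[Buhai et~al.(2024)]{buhai} Buhai, R.-D., J. Ding, and S. Tiegel (2024). Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.
\bibitem[Cand\`es and Tao(2007)]{candes} Cand\`es, E. and T. Tao (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Ann. Statist.} 35.
\bibitem[Chao and Swanson(2005)]{chao} Chao, J.~C. and N.~R. Swanson (2005). Consistent estimation with a large number of weak instruments. \emph{Econometrica} 73.
\bibitem[d'Aspremont et~al.(2007)]{aspremont} d'Aspremont, A., L. El Ghaoui, M.~I. Jordan, and G. Lanckriet (2007). A direct formulation for sparse PCA using semidefinite programming. \emph{SIAM Rev.} 49.
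\bibitem[Davidson and Szarek(2001)]{davidson} Davidson, K.~R. and S.~J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~1.
\bibitem[Ding et~al.(2019)]{ding} Ding, Y., D. Kunisky, A.~S. Wein, and A.~S. Bandeira (2019). Subexponential-time algorithms for sparse PCA. arXiv:1907.11635.
\bibitem[Gu et~al.(2025)]{gu} Gu, Y., C. Fang, Y. Xu, Z. Guo, and J. Fan (2025). Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. Preprint.
\bibitem[Kania and Wit(2022)]{kania} Kania, L. and E.~C. Wit (2022). Causal regularization: on the trade-off between in-sample risk and out-of-sample risk guarantees. arXiv:2205.01593.
\bibitem[Kelner et~al.(2024)]{kelner} Kelner, J., F. Koehler, R. Meka, and D. Rohatgi (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.
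\bibitem[Kong and Valiant(2018)]{kong} Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.
\bibitem[Long et~al.(2022)]{long} Long, J.~P., H. Zhu, K.-A. Do, and M.~J. Ha (2022). Estimating causal effects with hidden confounding using instrumental variables and environments. arXiv:2207.14753.
\bibitem[Massart(2007)]{massart} Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Springer.
\bibitem[Mikusheva and Sun(2022)]{mikusheva} Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. \emph{Rev. Econ. Stud.} 89.
\bibitem[Peters et~al.(2016)]{peters} Peters, J., P. B\"uhlmann, and N. Meinshausen (2016). Causal inference by using invariant prediction: identification and confidence intervals. \emph{J. R. Stat. Soc. B} 78.
\bibitem[Rothenh\"ausler et~al.(2019)]{dantzig} Rothenh\"ausler, D., P. B\"uhlmann, and N. Meinshausen (2019). Causal Dantzig: fast inference in linear structural equation models with hidden variables under additive interventions. \emph{Ann. Statist.} 47.
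\bibitem[Schramm and Wein(2022)]{schramm} Schramm, T. and A.~S. Wein (2022). Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.} 50.
\bibitem[Schur et~al.(2026)]{schur} Schur, F., N. Pfister, P. Ding, S. Mukherjee, and J. Peters (2026). Many experiments, few repetitions, unpaired data, and sparse effects: is causal inference possible? arXiv:2601.15254.
\bibitem[Shen et~al.(2026)]{shen} Shen, X., P. B\"uhlmann, and A. Taeb (2026). Causality-oriented robustness: exploiting general noise interventions. \emph{J. Amer. Statist. Assoc.}
\bibitem[Vershynin(2018)]{vershynin} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Wang et~al.(2024)]{wang} Wang, Z., Y. Hu, P. B\"uhlmann, and Z. Guo (2024). Causal invariance learning via efficient nonconvex optimization. arXiv:2412.11850.
\end{thebibliography}

\appendix

\section{Concentration of the moment differences}

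In the upper bounds we write $n$ for the size of a fold, which affects only constants. We may assume that the claimed bound is below a small constant, since otherwise the zero estimator attains it. An estimator whose feasible set is empty returns zero. Let
\[
E_k=\hP_k-\Psi,\qquad D=\hP_1^t\hP_2-\Psi^t\Psi,\qquad \omega=\frac\kappa{\sqrt n}+\frac{\sqrt p}n .
\]
Since $\Psi\bar\beta=G_\Delta(\beta-\bs)$,
\begin{equation}
\Q(\beta)=\|G_\Delta(\beta-\bs)\|^2+\bar\beta^tD\bar\beta .
\label{eq:Q}
\end{equation}

\begin{lemma}
\label{lem:conc}
Let $1\le\tau\le n$, and let $a\in\R^p$ and $u,w\in\R^{p+1}$ be fixed unit vectors. On $\mathcal P(s)$, each of the bounds
\[
\text{\rm(i)}\ \ |a^tE_kw|\le C\sqrt{\tau/n},\qquad
\text{\rm(ii)}\ \ |u^tE_1^tE_2w|\le C\sqrt{\tau(p+\tau)}/n
\]
holds with probability at least $1-Ce^{-\tau}$. On $\mathcal P(s,q,\kappa)$, if also $\tau\le C(p+n\kappa^2)$, so does
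\[
\text{\rm(iii)}\ \ |u^tDw|\le C\sqrt\tau\,\omega .
\]
If $\tau\le cn$, the bounds hold with probability at least $0.99$ uniformly over unit vectors in fixed unions of at most $e^\tau$ subspaces of dimension at most $\tau$.
\end{lemma}

\begin{proof}
Let $\mathbb M$ be the empirical version of $M_e$ on one fold. Products of sub-Gaussian variables are sub-exponential. By Bernstein's inequality \citep[Section~2.8]{vershynin}, for every $x>0$,
\[
|u^t(\mathbb M-M_e)w|\le C(\sqrt{x/n}+x/n)
\]
with probability at least $1-2e^{-x}$. This gives (i). A union bound over $1/4$-nets gives the same bound for $\|\mathbb M-M_e\|$, with $x=p+\tau$ and probability at least $1-2e^{-\tau}$.

We claim that $\|E_1u\|\le C\sqrt{(p+\tau)/n}$ with probability at least $1-Ce^{-\tau}$. For $p\le n$ this follows from the operator norm bound. For $p>n$, use $\|\mathbb Mu\|^2\le\|\mathbb M\|\,u^t\mathbb Mu\le Cp/n$ and $\|M_e\|\le C$. Conditioning on fold $1$ and applying (i) in the direction of $E_1u$ proves (ii).

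For (iii), write $D=\Psi^tE_2+E_1^t\Psi+E_1^tE_2$ and note that $\Psi=G_\Delta[I,\bs]$ has norm at most $2L\kappa$. The uniform versions follow from a union bound over $1/4$-nets of the subspaces.\qed
\end{proof}

The uniform version applies with $\tau=Ch(p)\le Cp$ to the vectors whose first $p$ coordinates are $2s$-sparse, and to their images under a fixed matrix. Let $\|x\|_{(k)}$ be the Euclidean norm of the $k$ entries of $x$ that are largest in modulus. By (i), with probability at least $0.99$,
\begin{equation}
\sup_{\beta\in\Theta}\|E_0\bar\beta\|_{(2s)}\le\epsilon:=C\sqrt{h(p)/n}.
\label{eq:event}
\end{equation}

Our estimators are unchanged when the environments are exchanged. On $\mathcal P(s,q,\kappa)$ we may therefore assume that the projection $\Pi$ onto the negative eigenspace of $G_\Delta$ has rank at most $q$. Then
\begin{equation}
\kappa I\preceq G_\Delta+(L+1)\kappa\Pi .
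\label{eq:index}
\end{equation}

\section{Upper bound for the causal limit}
\label{app:upper}

\begin{lemma}
\label{lem:width}
If $g\sim\mathcal N(0,I_p)$, then $\E\|\Pi g\|_{(2s)}^2\le8h(q)$.
\end{lemma}

\begin{proof}
Let $\xi=\Pi g$. Its coordinates have variances $\Pi_{ii}\in[0,1]$, so
$\E e^{\xi_i^2/4}-1=(1-\Pi_{ii}/2)^{-1/2}-1\le\Pi_{ii}$. By convexity,
\[
\exp\Big(\frac{\|\xi\|_{(2s)}^2}{8s}\Big)\le1+\frac1{2s}\sum_{i=1}^p\big(e^{\xi_i^2/4}-1\big).
\]
The right side has mean at most $1+q/s$. Apply Jensen's inequality.\qed
\end{proof}

\begin{proof}[of the upper bound in Theorem~\ref{thm:main}]
Let
\[
\rho=C_2\Big\{\frac{\sqrt{h(p)}}{\kappa\sqrt n}+\frac{\sqrt{p\,h(q)}}{n\kappa^2}\Big\}\le1,
\]
with $C_2$ large, so that in particular $\rho\ge12\epsilon/\kappa$. Fix a finite $\epsilon/(L\kappa)$-net $\Theta'\subset\Theta$ and put
\[
\mathcal S=\{\beta\in\Theta':\|\hP_0\bar\beta\|_{(2s)}\le2\epsilon\}.
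\]
Let $\mathcal A$ be a maximal subset of $\mathcal S$ with pairwise distances above $\rho$. The estimator $\hb$ minimizes $\Q$ over $\mathcal A$.

Condition on fold $0$ and assume \eqref{eq:event}. The point of $\Theta'$ nearest to $\bs$ lies in $\mathcal S$. Hence some $\beta_0\in\mathcal A$ satisfies $\|\beta_0-\bs\|\le2\rho$.

\emph{Counting the candidates.} Every $\beta\in\mathcal S$ satisfies $\|G_\Delta(\beta-\bs)\|_{(2s)}\le3\epsilon$. The difference $x$ of two distinct points of $\mathcal A$ is $2s$-sparse, so
\[
|x^tG_\Delta x|\le6\epsilon\|x\|\le\kappa\|x\|^2/2 .
\]
By \eqref{eq:index}, $\|\Pi x\|^2\ge\|x\|^2/(2L+2)$. If $q=0$, then $\mathcal A=\{\beta_0\}$ and we are done. Let $q\ge1$, so that $h(q)\ge\log2$, and put
\[
\mathcal A_j=\{\beta\in\mathcal A:\|\beta-\beta_0\|\le j\rho\},\qquad 1\le j\le3/\rho .
\]
The largest of these sets is $\mathcal A$. The points $\Pi(\beta-\beta_0)$, $\beta\in\mathcal A_j$, are $c\rho$-separated. Sudakov's minoration \citep[Theorem~7.4.1]{vershynin} and Lemma~\ref{lem:width} give
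\[
c\rho\sqrt{\log|\mathcal A_j|}\le\E\max_{\beta\in\mathcal A_j}(\Pi g)^t(\beta-\beta_0)\le j\rho\sqrt{8h(q)} .
\]
Thus $\log|\mathcal A_j|\le Cj^2h(q)$.

\emph{Choosing among them.} Let $\tau_j=C_1j^2h(q)$. If $C_2^2\ge9C_1$, then $\tau_j\le n\kappa^2$. Write
\[
\bar\beta^tD\bar\beta-\bar\beta_0^tD\bar\beta_0=(\bar\beta-\bar\beta_0)^tD\bar\beta+\bar\beta_0^tD(\bar\beta-\bar\beta_0),
\]
and apply Lemma~\ref{lem:conc}(iii) with $\tau_j$ to both terms, for every $j$ and $\beta\in\mathcal A_j$. For large $C_1$, the total failure probability $C\sum_j|\mathcal A_j|e^{-\tau_j}$ is below $0.01$. Since $\sqrt{h(q)}\,\omega\le\kappa^2\rho/C_2$, a sufficiently large $C_2$ gives
\[
|\bar\beta^tD\bar\beta-\bar\beta_0^tD\bar\beta_0|\le Cj\rho\sqrt{\tau_j}\,\omega\le j^2\kappa^2\rho^2/16,\qquad\beta\in\mathcal A_j .
\]
If $j\ge5L$ and $\beta\in\mathcal A_j\setminus\mathcal A_{j-1}$, then $\|\beta-\bs\|\ge(j-3)\rho\ge j\rho/2$. By \eqref{eq:Q},
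\[
\Q(\beta)-\Q(\beta_0)\ge\kappa^2\rho^2\big(j^2/4-4L^2-j^2/16\big)>0 .
\]
Hence $\|\hb-\bs\|\le(5L+2)\rho$ with probability at least $0.98$.\qed
\end{proof}

\section{Lower bound for the causal limit}
\label{app:lower}

We use Fano's method in the following form. Let $d\ge1$, and suppose that laws $\mathbb P_\beta$, indexed by the unit ball of $\R^d$, satisfy $\mathrm{KL}(\mathbb P_\beta\|\mathbb P_0)\le\nu\|\beta\|^2$. Then for every estimator there is an $s$-sparse $\beta$ in the ball with
\begin{equation}
\mathbb P_\beta\big\{\|\hb-\beta\|^2\ge c\,(1\wedge h(d)/\nu)\big\}\ge0.7 .
\label{eq:fano}
\end{equation}
Indeed, the ball of radius $r$ contains $N\ge\max\{100,e^{ch(d)}\}$ vectors that are $s$-sparse and $cr$-separated. For large $h(d)$ this is the sparse Varshamov--Gilbert bound \citep[Lemma~4.10]{massart} with weight $s\wedge\lfloor d/8\rfloor$. For bounded $h(d)$, take $100$ points on an axis. Choose $r^2=1\wedge(\log N)/(10\nu)$. Fano's inequality then bounds the probability of misidentifying the vector from below by $0.9-\log2/\log100>0.7$.

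For $\Sigma,\Sigma'\succeq I$, bounding the divergence by its symmetrization gives
\begin{equation}
\mathrm{KL}\big(\mathcal N(0,\Sigma)\|\mathcal N(0,\Sigma')\big)
\le\tfrac12\tr\big[\Sigma'^{-1}(\Sigma-\Sigma')\Sigma^{-1}(\Sigma-\Sigma')\big]\le\tfrac12\|\Sigma-\Sigma'\|_F^2 .
\label{eq:kl}
\end{equation}
Let $P_\beta=I-\bar\beta\bar\beta^t/\|\bar\beta\|^2$. Then $\tr(P_\beta-P_0)=0$ and $\|P_\beta-P_0\|_F^2\le2\|\beta\|^2$.

\begin{proof}[of the lower bound in Theorem~\ref{thm:main}]
\emph{First term.} Take centered Gaussian environments with $M_{e_2}=I$ and $M_{e_1}=I+2\kappa P_\beta$. Then $M_\Delta\bar\beta=0$, and the eigenvalues of $G_\Delta$ lie in $[\kappa,2\kappa]$. By \eqref{eq:kl}, we can apply \eqref{eq:fano} with $d=p$ and $\nu=4n\kappa^2$.

\emph{Second term.} For bounded $p$, this term is dominated by a multiple of the first whenever the first is below one. So let $p$ be large and $q\ge1$. Put $d=q\wedge\lfloor p/100\rfloor$, $m=p-d$ and $a=9\kappa$. By concavity, $h(d)\ge ch(q)$.

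Write $X=(T,W)\in\R^d\times\R^m$ and $U=(T,Y)$. In both environments, $U\sim\mathcal N(0,I_{d+1})$ and $\xi\sim\mathcal N(0,I_m)$ are independent. For $\beta$ in the unit ball of $\R^d$ and $\Gamma\in\R^{m\times(d+1)}$, let
\[
W=a\Gamma P_\beta U+\sqrt{1+a}\,\xi\quad\text{in }e_1,\qquad W=\xi\quad\text{in }e_2 .
\]
Since $P_\beta\bar\beta=0$, the vector $\bs=(\beta,0)$ satisfies $M_\Delta\bar\beta^\star=0$. Moreover,
\[
G_\Delta=a\begin{bmatrix}0&B^t\\B&\Omega\end{bmatrix},\qquad\Omega=I+a\Gamma P_\beta\Gamma^t,
\]
where $B$ consists of the first $d$ columns of $\Gamma P_\beta$.

Give $\Gamma$ independent $\mathcal N(0,1/m)$ entries. With probability at least $0.99$, its singular values lie in $[0.8,1.2]$ \citep[Theorem~II.13]{davidson}. On this event $I\preceq\Omega\preceq2I$. The singular values of $B$ lie in $[1/2,1.2]$, because $\|P_\beta(x,0)\|^2\ge\|x\|^2/2$. Let $(x,y)$ be an eigenvector of $G_\Delta/a$ with eigenvalue $\lambda$. If $\lambda>0$, then $y\ne0$ and
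\[
\lambda\|y\|^2=y^t\Omega y+\|B^ty\|^2/\lambda\ge\|y\|^2 .
\]
If $\lambda=-\mu\le0$, then $x\ne0$ and
\[
\mu\|x\|^2=x^tB^t(\Omega+\mu I)^{-1}Bx\ge\frac{\|x\|^2}{4(2+\mu)},
\]
so $\mu\ge1/9$. Also $\|G_\Delta\|\le3.2a$. The form $G_\Delta$ is positive on the $W$-block, so it has at most $d$ negative eigenvalues. Finally $M_e\preceq3I$. Thus, for $s$-sparse $\beta$, the pair belongs to $\mathcal P(s,q,\kappa)$.

Let $\mathbb P_\beta$ be the law of the data, averaged over $\Gamma$. The sample from $e_2$ and the $n\times(d+1)$ data matrix $\mathbf U$ from $e_1$ have laws free of $\beta$ and $\Gamma$. Given $\mathbf U$, the $m$ columns of the data matrix of $W$ in $e_1$ are independent and distributed as
\[
\mathcal N\Big(0,\ (1+a)I_n+\frac{a^2}m\mathbf UP_\beta\mathbf U^t\Big).
\]
For a symmetric matrix $N$ of trace zero, $\E\|\mathbf UN\mathbf U^t\|_F^2=n(n+1)\|N\|_F^2$. Hence \eqref{eq:kl} yields
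\[
\mathrm{KL}(\mathbb P_\beta\|\mathbb P_0)\le\frac{a^4n(n+1)}m\|\beta\|^2\le C\,\frac{n^2\kappa^4}p\|\beta\|^2 .
\]
Apply \eqref{eq:fano}. Discarding the exceptional $\Gamma$ lowers the error probability by at most $0.01$.\qed
\end{proof}

\section{Causal interpretation of the lower bounds}
\label{app:sem}

Every pair in our lower bounds is centered Gaussian with $M_e\succ0$ and $M_\Delta\bar\beta^\star=0$. The residual $r=Y-X^t\bs$ then has the same variance $\sigma^2$, and the same covariance $\zeta$ with $X$, in both environments. With $H=r/\sigma$,
\[
X=\sigma^{-1}\zeta H+A^e,\qquad Y=X^t\bs+\sigma H,
\]
where $A^e$ is independent of $H$. This is a structural equation model with a hidden confounder, shifts on $X$ only, and causal parameter $\bs$.

For the second term of Theorem~\ref{thm:main}, the shifts can even be taken independent across covariates. Order the covariates as $(W,T)$. Since $\Omega\succ0$ and $B^t\Omega^{-1}B\succ0$, we can write $G_\Delta=F(\Sigma_1-\Sigma_2)F^t$. Here $F$ is unit lower triangular, and $\Sigma_1,\Sigma_2\succeq0$ are diagonal and supported on $W$ and on $T$, respectively. We have $\|F\Sigma_2F^t\|=a\|B^t\Omega^{-1}B\|<1/2$. With $\Lambda=[I,\bs]$, it follows that
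\[
M_0:=I-\Lambda^tF\Sigma_2F^t\Lambda\succ0,\qquad M_{e_i}=M_0+\Lambda^tF\Sigma_iF^t\Lambda .
\]
These are the moments of the acyclic model $X=(I-F^{-1})X+\eta_X+A^{e}$, $Y=X^t\bs+\eta_Y$, with invariant correlated noise $\eta$ and $A^{e_i}\sim\mathcal N(0,\Sigma_i)$. Each covariate is shifted in exactly one environment.

\section{Range of extrapolation}
\label{app:range}

\begin{proof}[of Theorem~\ref{thm:range}]
Write $\delta=\hb-\bs$. In the aligned case, let $\hb$ minimize $\|\hP_0\bar\beta\|_{(2s)}$ over $\Theta$. On the event \eqref{eq:event}, $\|G_\Delta\delta\|_{(2s)}\le2\epsilon$, and so $R_\Delta^+(\hb)=|\delta^tG_\Delta\delta|\le4\epsilon$.

In the general case, let $\hb$ minimize $\Q$ over $\Theta$. With $x=G_\Delta(\beta-\bs)$,
\[
\Q(\beta)=\|x\|^2+x^t(E_1+E_2)\bar\beta+\bar\beta^tE_1^tE_2\bar\beta .
\]
Use the uniform versions of Lemma~\ref{lem:conc}(i) and (ii). The inequality $\Q(\hb)\le\Q(\bs)$ becomes
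\[
\|G_\Delta\delta\|^2\le C\|G_\Delta\delta\|\sqrt{h(p)/n}+C\sqrt{p\,h(p)}/n .
\]
As $h(p)\le p$, we get $\|G_\Delta\delta\|^2\le C\sqrt{p\,h(p)}/n$. Finally, $R_\Delta^+(\hb)\le\|\delta\|\,\|G_\Delta^+\delta\|\le2\|G_\Delta\delta\|$.

For the lower bounds, $R_\Delta^+(\hb)\ge\kappa\|\delta\|^2$ on $\mathcal P(s,q,\kappa)$. Take $q=0$ or $q=\lfloor p/2\rfloor$, and let $\kappa$ be the minimum of $1/30$ and the claimed rate. The rate in Theorem~\ref{thm:main} is then of order one.\qed
\end{proof}

\section{Polynomial-time estimators}
\label{app:poly}

Sort the entries of a vector $x$ by modulus and cut them into blocks of size $k$. This writes $x$ as a sum of $k$-sparse vectors whose norms add up to at most
\begin{equation}
\|x\|+\|x\|_1/\sqrt k .
\label{eq:blocks}
\end{equation}

\begin{proof}[of Theorem~\ref{thm:poly}(a) and (b)]
For (b) we use a cross-fitted version of the selector of \citet{candes}:
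\[
\hb\in\arg\min\big\{\|\beta\|_1:\ \|\beta\|\le1,\ \|\G_1\hP_2\bar\beta\|_{(s)}\le\lambda\big\},\qquad\lambda=C\sqrt{h(p)}\,\omega .
\]
By Lemma~\ref{lem:conc}(iii), with probability at least $0.99$, we have $|u^tDw|\le\lambda/2$ for all unit vectors $u,w$ whose first $p$ coordinates are $s$-sparse. Then $\bs$ is feasible. Hence $\|\hb\|_1\le\|\bs\|_1\le\sqrt s$, and $\delta=\hb-\bs$ satisfies $\|\delta\|_1\le2\sqrt s\|\delta\|$. Applying \eqref{eq:blocks} to $\delta$ and $\hb$ gives
\[
\kappa^2\|\delta\|^2\le\|G_\Delta\delta\|^2=\delta^t\G_1\hP_2(\hb,-1)-(\delta,0)^tD(\hb,-1)\le8\lambda\|\delta\| .
\]
This proves (b). For (a), replace $\G_1\hP_2$ by $\hP_0$ and take $\lambda=C\sqrt{h(p)/n}$. The same argument with Lemma~\ref{lem:conc}(i) gives $\kappa\|\delta\|^2\le|\delta^tG_\Delta\delta|\le8\lambda\|\delta\|$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:poly}(c)]
We first find an affine space of dimension at most $2q$ that passes close to $\bs$. Let $\lambda=C\sqrt{\log p/n}$, $k=(sq)\wedge p\le s^2$ and $E=\G_0-G_\Delta$. By Lemma~\ref{lem:conc}(i), the following hold with probability at least $0.97$:
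\[
\|\hP_0\bar\beta^\star\|_\infty\le\lambda,\qquad\max_{j,l}|E_{jl}|\le\lambda,\qquad\|E_{IJ}\|\le\sqrt k\,\lambda\quad\text{whenever }|I|,|J|\le k .
\]
Find $\beta_1$ with $\|\beta_1\|\le1$, $\|\beta_1\|_1\le\sqrt s$ and $\|\hP_0\bar\beta_1\|_\infty\le\lambda$. Using the lifting of \citet{aspremont}, define the compact convex set
\[
\mathcal X=\Big\{\Xi\succeq0:\ \tr\Xi\le1,\ \sum_{j,l}|\Xi_{jl}|\le s,\ |\tr(\G_0\Xi)|\le s\lambda,\ \max_j(\G_0\Xi\G_0)_{jj}\le\lambda^2\Big\}.
\]
The vector $x=(\bs-\beta_1)/2$ satisfies $\|x\|\le1$, $\|x\|_1\le\sqrt s$ and $\|\G_0x\|_\infty\le\lambda$. Hence $xx^t\in\mathcal X$.

\emph{Every $\Xi\in\mathcal X$ is nearly of rank $q$.} Let $B=\Xi^{1/2}G_\Delta\Xi^{1/2}$, with positive and negative parts $B_+$ and $B_-$. It has at most $q$ negative eigenvalues. Let the columns of $O$ be the corresponding orthonormal eigenvectors, and put $\Phi=\Xi^{1/2}O$, with rows $\Phi_j$. Since $\Phi\Phi^t\preceq\Xi$, we have $\|\Phi\|_F\le1$, and every row of $\G_0\Phi$ has norm at most $\lambda$. For every vector $g$,
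\[
\|\Phi g\|_1\le\max_{z\in\{\pm1\}^p}(z^t\Xi z)^{1/2}\|g\|\le\sqrt s\,\|g\| .
\]
Averaging over a standard Gaussian $g$ gives $\sum_j\|\Phi_j\|\le\sqrt{\pi sq/2}$. This sum is also at most $\sqrt p$, hence at most $2\sqrt k$. By \eqref{eq:blocks}, applied to the row norms, $\Phi$ is a sum of matrices with at most $k$ nonzero rows whose Frobenius norms add up to at most $3$. Therefore
\[
\tr B_-=\tr(\Phi^tE\Phi)-\tr(\Phi^t\G_0\Phi)\le9\sqrt k\lambda+2\sqrt k\lambda\le11s\lambda .
\]
Also $\tr B=\tr(\G_0\Xi)-\tr(E\Xi)\le2s\lambda$, so $\tr B_+\le13s\lambda$. By \eqref{eq:index},
\[
\kappa\Xi\preceq B_++(L+1)\kappa\,\Xi^{1/2}\Pi\Xi^{1/2}.
\]
The projection $\Pi'$ onto the range of $\Xi^{1/2}\Pi$ thus has rank at most $q$ and satisfies $\tr\{(I-\Pi')\Xi\}\le13s\lambda/\kappa$.

\emph{One subspace serves all of $\mathcal X$.} Solve the bilinear saddle-point problem
\[
\min_{0\preceq N\preceq I,\ \tr N\le q}\ \max_{\Xi\in\mathcal X}\ \tr\{(I-N)\Xi\}.
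\]
By the minimax theorem and the previous step, its value is at most $13s\lambda/\kappa$. Let $\mathcal F$ be spanned by the eigenvectors of the optimal $N$ with eigenvalue at least $1/2$. Then $\dim\mathcal F\le2q$, and the squared distance from $x$ to $\mathcal F$ is at most $2x^t(I-N)x\le26s\lambda/\kappa$. So the ball $\{\beta_1+f:f\in\mathcal F,\ \|f\|\le2\}$ contains a point $\beta_0$ with $\|\beta_0-\bs\|^2\le104s\lambda/\kappa$.

\emph{The estimator.} Let $\hb$ minimize $\Q$ over this ball. This is a trust-region problem and is solvable in polynomial time. Given fold $0$, the vectors $\bar\beta$ in question are bounded and lie in a fixed subspace of dimension at most $2q+1$. By Lemma~\ref{lem:conc}(iii) and \eqref{eq:Q}, with probability at least $0.99$,
\[
\kappa^2\|\hb-\bs\|^2\le L^2\kappa^2\|\beta_0-\bs\|^2+C\sqrt q\,\omega .
\]
Dividing by $\kappa^2$ and using $q\le s$ gives (c).\qed
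\end{proof}

\section{Reduction from sparse PCA}
\label{app:red}

\begin{proof}[of Theorem~\ref{thm:red}]
Let $a=2\kappa$, $m=p-d>d$ and $X=(T,W)\in\R^d\times\R^m$.

\emph{The target pairs.} Let $v\in\R^m$ be a unit vector. With independent standard Gaussian $Y,g,\xi_T,\xi_W$, set
\begin{align*}
e_1:&\quad T=\sqrt{1+a}\,\xi_T,&&W=-aYv+\sqrt{1+a}\,\xi_W,\\
e_2:&\quad T=\sqrt a\,gu+\xi_T,&&W=\sqrt a\,gv+\xi_W .
\end{align*}
On the span of $(u,0)$ and $(0,v)$, the matrix $G_\Delta$ equals $a\big[\begin{smallmatrix}0&-1\\-1&a\end{smallmatrix}\big]$. On the orthogonal complement it equals $aI$. Further, $Z_\Delta=(0,-av)=G_\Delta(u,0)$ and $S_\Delta=0$. So the pair lies in $\mathcal P(s,1,\kappa)$ and has $\bs=(u,0)$. We simulate the mixture over a uniformly distributed $v$, without knowing $u$.

\emph{Environment $e_2$.} We use Gaussian cloning and a random rotation, as in \citet{brennan}. An input vector has the form $x=\sqrt{2a}\,gu+\xi$. Draw $\xi'\sim\mathcal N(0,I_d)$ and put $T=(x+\xi')/\sqrt2$. Extend $(x-\xi')/\sqrt2$ by $m-d$ standard Gaussian coordinates, and multiply it by a Haar orthogonal matrix $O$, the same for all observations. Call the result $W$, and draw $Y$ independently. Regard $u$ as an element of $\R^m$. Given $O$, this is exactly a sample from $e_2$ with $v=Ou$.

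\emph{Environment $e_1$.} Here the response must be correlated with the unknown direction $v$. Draw the responses $\mathbf y\sim\mathcal N(0,I_n)$ and the values of $T$. Suppose that we can produce
\[
w=-a\|\mathbf y\|v+\sqrt{1+a}\,\zeta,
\]
with $\zeta\sim\mathcal N(0,I_m)$ independent of $(v,\mathbf y)$. With $z=\mathbf y/\|\mathbf y\|$ and a fresh standard Gaussian $n\times m$ matrix $\mathbf N$, the matrix
\[
zw^t+\sqrt{1+a}\,(I-zz^t)\mathbf N
\]
is then a data matrix for $W$ with the required law.

To produce $w$, let $b_j$ be the coordinate vectors of $\R^m$. Draw $w_0=-a\|\mathbf y\|b_1+\sqrt{1+a}\,\zeta_0$ with $\zeta_0$ standard Gaussian, and set
\[
\alpha=\sqrt{d/s}\;\frac{b_1^tw_0}{\|w_0\|}.
\]
If $|\alpha|>1$, the simulation fails and returns arbitrary data. Otherwise put
\[
f=\frac\alpha{\sqrt d}\sum_{j=1}^db_j+\sqrt{1-\alpha^2}\,b_m,\qquad w=\|w_0\|\,Of .
\]
The unit vector $f$ does not depend on $u$. Yet $u^tf=\alpha\sqrt{s/d}$ for every $u\in\mathcal V(d,s)$. Thus $(u,\|w_0\|f)$ and $(b_1,w_0)$ have the same Gram matrix. Given $(\mathbf y,w_0)$, the pair $(v,w)$ therefore has the law of $(Ob_1,Ow_0)$, and the latter pair has the required distribution. The law of the sample from $e_2$ depends on $(O,\mathbf y,w_0)$ only through $v$. So the output can be coupled with the target mixture outside the failure event.

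Finally, $\E(b_1^tw_0)^2=a^2n+1+a\le2n$, and $\|w_0\|^2\ge m/2$ with probability at least $0.99$ for large $p$. By Markov's inequality, the failure probability is at most $0.01+4nd/(sm)\le0.09$.\qed
\end{proof}

\section{Evaluating the guarantee}
\label{app:cv}

\begin{proof}[of Theorem~\ref{thm:cv}(a)]
We use polynomial approximation, following \citet{kong}. With $x=\Psi\bar\beta$, we have $R_\Delta^+(\beta)=x^t(G_\Delta^+)^{-1}x$ and $\|x\|\le2L\kappa$. For $\kappa\le|\lambda|\le L\kappa$,
\[
\frac1{|\lambda|}=\frac1{L\kappa}\sum_{i\ge0}\binom{2i}i4^{-i}\Big(1-\frac{\lambda^2}{L^2\kappa^2}\Big)^i .
\]
Keeping the terms with $2i\le k-2$ gives an error of at most $C\kappa^{-1}e^{-ck}$. Hence $R_\Delta^+(\beta)$ is within $C\kappa e^{-ck}$ of a fixed linear combination of the moments $x^tG_\Delta^{j-2}x$, $2\le j\le k$.

Use $k$ folds, and estimate the $j$th moment by $(\hP_1\bar\beta)^t\G_2\cdots\G_{j-1}\hP_j\bar\beta$. For fixed vectors $a$ and $w$, we have $\E(a^tE_iw)^2\le C_k\|a\|^2\|w\|^2/n$, where $C_k$ may depend on $k$. It follows that $\E\|\hP_iw\|^2\le C_k(1+p/n)\|w\|^2$. Replace the $j$ factors by their means one at a time, from left to right. Each change is a bilinear form in one $E_i$, evaluated at a bounded deterministic vector and an independent product of at most $j-1$ factors. The mean squared error is therefore at most $C_kn^{-1}(1+p/n)^{k-1}$, which tends to zero.\qed
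\end{proof}

For part (b) we use the following result of \citet[Theorem~3.6 of the arXiv version]{abbe}. Let the vertices of a finite graph carry independent uniform signs $\sigma_x$. On each edge $xy$, observe $\sqrt{\nu_{xy}}\,\sigma_x\sigma_y$ plus independent standard Gaussian noise. Then, for any two vertices $x$ and $y$,
\[
\E\big[\E(\sigma_x\sigma_y\mid\text{observations})^2\big]
\]
is at most the probability that they are connected in an independent bond percolation. An edge with parameter $\nu$ is open with probability $\E\tanh^2(\nu+\sqrt\nu\,\xi)$, $\xi\sim\mathcal N(0,1)$. This probability is at most $1\wedge(\nu+\nu^2)\le2\nu$.

\begin{proof}[of Theorem~\ref{thm:cv}(b)]
\emph{The prior.} Let $m=\lfloor(p-2)/k\rfloor$, and choose $k$ disjoint blocks of size $m$ in $\{3,\dots,p\}$. For $1\le j\le k$, let $v_j$ have independent uniform entries $\pm m^{-1/2}$ on block $j$ and zeros elsewhere. Let $v_0=\sigma_1b_1$ and $v_{k+1}=\sigma_2b_2$, where $b_1,b_2$ are the first two coordinate vectors and $\sigma_1,\sigma_2$ are independent uniform signs. In both environments, $Y\sim\mathcal N(0,1)$ is independent of the centered Gaussian vector $X$, and
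\[
G_{e_1}=(1+6\kappa)I,\qquad
G_{e_2}=I+8\kappa b_1b_1^t+\kappa\sum_{j=0}^k(v_j+v_{j+1})(v_j+v_{j+1})^t .
\]

\emph{The gap.} Let $J$ be the matrix of the last sum in the orthonormal system $v_0,\dots,v_{k+1}$. It is tridiagonal with off-diagonal entries $1$, and $0\preceq J\preceq4I$. The matrix $J+\operatorname{diag}(8,0,\dots,0)$ has largest eigenvalue $\lambda\in[9,12]$. By interlacing, its other eigenvalues lie in $[0,4]$. Thus $G_\Delta$ has the single negative eigenvalue $-\kappa(\lambda-6)$, and the others lie in $[2\kappa,6\kappa]$. The pair belongs to $\mathcal P(1,1,\kappa)$, with $\bs=0$.

The unit Perron eigenvector $\psi$ is positive. From $\lambda\le4+8\psi_0^2$ we get $\psi_0^2\ge5/8$, and the eigenvalue equation gives $\psi_{j+1}\ge\psi_j/12$. The $(1,2)$ entries of $G_{e_1}$ and $G_{e_2}$ vanish. Hence $R_+(\beta_+)=R_+(\beta_-)$ and
\[
\mathcal R_\gamma(\beta_+)-\mathcal R_\gamma(\beta_-)=\gamma\,(G_\Delta^+)_{12}=2\gamma\kappa(\lambda-6)\psi_0\psi_{k+1}\,\sigma_1\sigma_2 .
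\]
Its modulus is at least $\frac5{16}\gamma\kappa12^{-k}$, and its sign is $\sigma_1\sigma_2$.

\emph{The sign cannot be learned.} Only the covariates in $e_2$ depend on the signs. They can be written as
\[
X_i=\sqrt\kappa\sum_{j=0}^kg_{ij}(v_j+v_{j+1})+\xi_i,\qquad\xi_i\sim\mathcal N(0,I+8\kappa b_1b_1^t),
\]
with independent standard Gaussian $g_{ij}$. Reveal all $|g_{ij}|$. For every $(i,j)$ and every coordinate $l$ in the support of $v_j+v_{j+1}$, also reveal $\sqrt\kappa\,g_{ij}(v_j+v_{j+1})_l$ plus independent $\mathcal N(0,1/2)$ noise. Each coordinate lies in at most two of these supports. The data can therefore be simulated from the revealed quantities by summing and adding noise.

Given the $|g_{ij}|$, this is a model of the kind described above. Its graph is bipartite, with the pairs $(i,j)$ on one side and the coordinates on the other. An edge from $(i,j)$ to a block coordinate is open with probability at most $4\kappa g_{ij}^2/m\le g_{ij}^2/(4m)$.

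A self-avoiding path from coordinate $1$ to coordinate $2$ visits $\ell\ge k$ block coordinates, and there are at most $n(4mn)^\ell$ such paths. Each has $2\ell$ edges at block coordinates, and at most two of these meet at any pair $(i,j)$. Since $\E g_{ij}^4=3$, the path is open with average probability at most $3^\ell(4m)^{-2\ell}$. Consequently
\[
\E\big[\E(\sigma_1\sigma_2\mid\text{data})^2\big]\le n\sum_{\ell\ge k}(n/m)^\ell\longrightarrow0,
\]
because $n^{k+1}=o(p^k)$. The best rule is correct with probability $\frac12+\frac12\E|\E(\sigma_1\sigma_2\mid\text{data})|=\frac12+o(1)$.\qed
\end{proof}

\end{document}
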